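\documentclass[journal]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\llow}{l^{\mathrm{low}}}

\begin{document}

\title{Network Calculus Bounds for Strict Priority and a Credit-Based Shaper: One Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jiang (2024) bounded packet delays in time-sensitive networks by pairing an arrival curve with a max-plus service model, the $g^x$-server, and derived this model for strict priority (SP) and the credit-based shaper (CBS) by four separate arguments. This paper gives a shorter, self-contained proof. The setting is a non-preemptive, constant-rate link with at most one shaped queue, whose credit is frozen during higher-priority transmissions. Higher-priority traffic obeys a token bucket of rate below the link rate. Unshaped queues are treated as a CBS whose idle slope is the link rate, so that one inequality replaces the four arguments. Jiang's general delay bound and the bounds for standalone SP, standalone CBS and CBS at the highest priority are obtained in full. The remaining bound, for CBS below higher-priority traffic, is shown to be false as stated. It is proved with its stated constants when the token bucket constrains the higher-priority transmissions, and with one additional, previously known term when it constrains only the arrivals.
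\end{abstract}

\section{Introduction}\label{sec-1}

An output port in a time-sensitive network (TSN) chooses among its queues by strict priority (SP), and may limit the rate of a queue with a credit-based shaper (CBS) \cite{8021Q}. The delay guarantees of a TSN are built from worst-case bounds for such ports.

Network calculus is a standard way to obtain these bounds \cite{Chang00}\cite{NetCal}. For CBS, De Azua and Boyer \cite{AB14} gave credit bounds and service curves. Mohammadpour et al.\ added higher-priority traffic that freezes the credit \cite{M18}, sharpened the credit bounds \cite{M19a}, and converted service curves into per-packet delay bounds \cite{M19b}. Jiang \cite{J24} worked with packet departure times throughout. The main result of \cite{J24} has two parts: a delay bound for any $g^x$-server whose input has an arrival curve (Theorem~2 there), and its realization for four SP and CBS settings (Theorems~3--6 there).\footnote{Theorem numbers and statements refer to the March 2024 version.} The first part is brief. Nearly all the work lies in the second, where each setting has its own proof.

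In this paper, both parts are proved from the scheduling rules alone. The simplification comes from giving a credit counter to queues that have none. With idle slope equal to the link rate, the counter never becomes negative, so it does not alter the schedule. A single lemma about the counter then does three jobs: it analyzes CBS, it analyzes SP, and it bounds the output of the higher-priority queues. For a link with at most one shaped queue, as specified in Section~\ref{sec-2}, the contributions are:
\begin{itemize}
\item One proof of the service and delay bounds in Theorems~3--5 of \cite{J24}, with the same constants, cf.\ Lemma~\ref{lm}, Theorem~\ref{th-service}, Corollary~\ref{cor-all} and Proposition~\ref{pr-exact};
\item A counterexample to Theorem~6 of \cite{J24}, cf.\ Proposition~\ref{pr-false}, and two corrected versions from that same proof, one with a stronger hypothesis and one with a larger latency, cf.\ Theorem~\ref{th-service}(b) and (c);
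\item Theorem~2 of \cite{J24} at full strength, through a form that can be applied without computing a pseudo-inverse, cf.\ Theorem~\ref{th-delay}.
\end{itemize}

Several ingredients are borrowed. The credit bound is from \cite{AB14}. Balancing the credit from the last time the queue was at rest is done in \cite{M18} and \cite{J24}, and the corrected latency is that of \cite{M18}. Inflating shaped packets by the ratio of link rate to idle slope is familiar from response-time analysis \cite{B14}\cite{C16}. The SP bound appeared earlier in \cite{J21}. What is offered here is the reduction of all cases to one lemma.

Sections~\ref{sec-2} and~\ref{sec-3} fix the model and definitions, and Section~\ref{sec-4} presents the counterexample. The proof occupies Sections~\ref{sec-5} and~\ref{sec-6} and does not depend on Section~\ref{sec-4}. Section~\ref{sec-7} concludes.

\section{Transmission Selection and System Model}\label{sec-2}

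\subsection{Transmission Selection Algorithms}

A link of rate $c$ serves FIFO queues $1,2,\dots$, listed in decreasing order of priority. We study queue $i$, and no other queue is shaped.

\subsubsection{Strict Priority (SP)}
A queue is \emph{eligible} if it has a waiting packet and, in case it is shaped, its credit is nonnegative.
\begin{itemize}
\item[R1.] Whenever the link is free and some queue is eligible, the head packet of the highest-priority eligible queue starts transmission. It is not preempted.
\end{itemize}

\subsubsection{Credit-Based Shaper (CBS)}
A shaped queue has an idle slope $I\in(0,c]$ and a credit $z(t)$, with $z(0)=0$.
\begin{itemize}
\item[R2.] If the queue holds no packet, waiting or in transmission, and $z\ge0$, then $z$ is set to $0$ and kept there until the next arrival.
\item[R3.] At all other times $z$ is continuous. Its slope is $I-c$ while the queue transmits, $0$ while a higher-priority queue transmits, and $I$ otherwise.
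\end{itemize}
We take $z$ right-continuous. Its only jumps are from a positive value to $0$. If queue $i$ is unshaped, we put $I=c$.

\subsection{System Model}

The queues are lossless and initially empty, and finitely many packets arrive in any bounded interval. Arrival and departure times refer to the last bit of a packet. Packet $n\ge1$ of queue $i$ has length $l(n)>0$, arrives at $a(n)$, starts transmission at $e(n)$, and departs at $d(n)=e(n)+l(n)/c$. Its delay is $D(n)=d(n)-a(n)$. We set $a(0)=l(0)=0$ and
$$L(m,n)=\sum_{k=m}^{n-1}l(k).$$
Packet lengths in queue $i$ lie in $[l^{\min},l^{\max}]$. Those in lower-priority queues are at most $\llow$, with $\llow=0$ if there are none.

Let $U(s,t)$ be the number of bits that the queues above $i$ transmit in $[s,t)$, that is, $c$ times the time for which they occupy the link in this interval.

\section{Network Calculus Basics}\label{sec-3}

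\begin{definition}
A flow has a nondecreasing function $\alpha\ge0$ as \emph{arrival curve} if the packets arriving in any interval $[s,s+t)$ have total length at most $\alpha(t)$. It is \emph{$(\sigma,\rho)$-constrained} if this holds with $\alpha(t)=\sigma+\rho t$.
\end{definition}

Throughout, the aggregate arrivals to the queues above $i$ are $(\sigma_u,\rho_u)$-constrained with $\rho_u<c$. If there are no such queues, $\sigma_u=\rho_u=0$.

\begin{definition}[\cite{J24}]
Let $g$ and $x$ be nondecreasing real functions on $[0,\infty)$. A system is a \emph{$g^x$-server} if, for all $n\ge1$,
\begin{equation}\label{eq-gx}
d(n)\le\max_{0\le m\le n}\{a(m)+g(L(m,n))\}+x(l(n)).
\end{equation}
It is \emph{exact} if equality always holds.
\end{definition}

To state the bound of \cite{J24}, write $\alpha^{\downarrow}(v)=\inf\{t\ge0:\alpha(t)\ge v\}$ and $V(\alpha^{\downarrow},g)=\sup_{v\ge0}\{g(v)-\alpha^{\downarrow}(v)\}$. Also, $(y)^+=\max\{y,0\}$.

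\section{Impact of Higher-Priority Backlog on the Analysis}\label{sec-4}

Theorem~6 of \cite{J24} concerns a shaped queue below higher-priority traffic. Put
$$R=I\,\frac{c-\rho_u}{c},\qquad T_0=\frac{\sigma_u+\llow}{c-\rho_u},$$
and $E_0=T_0-(1/R-1/c)\,l^{\min}$. The theorem asserts (\ref{eq-gx}) for $g(v)=v/R+T_0$, $x(v)=v/c$, and for $g(v)=(v/R+E_0)^+$, $x(v)=v/R$. It also asserts $D(n)\le\sigma/R+E_0$ for $(\sigma,\rho)$-constrained input with $\rho\le R$.

The following example is a fully packetized variant of the worst-case scenario in \cite[Appendix~B]{M18}. Let $c=1$ and $I=1/2$, and let $k\ge1$ be an integer.
\begin{itemize}
\item High-priority packets of length $1$ arrive at times $\frac12,\frac52,\frac92,\dots$, so $\sigma_u=1$ and $\rho_u=1/2$.
\item Two low-priority packets of length $k$ arrive at time $0$.
\item Two packets of length $1$ arrive at the shaped queue at time $k$, so we may take $\sigma=2$ and $\rho=1/4$.
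\end{itemize}
Table~\ref{tb-ex} shows the schedule. To check it, note that the $j$-th high-priority packet arrives at $2j-\frac32$, which precedes $k+j-1$ exactly when $j\le k$. Hence $k$ such packets follow the first low-priority packet. At time $2k+2$, the high-priority queue is empty and the credit is negative, so the pattern that began at time $0$ repeats.

\begin{table}[htb]
\caption{Schedule in the counterexample}\label{tb-ex}
\centering
\begin{tabular}{|l|l|c|}
\hline
Interval & On the link & Credit at end\\ \hline
$[0,k)$ & low-priority packet & $0$\\
$[k,2k)$ & $k$ high-priority packets & $0$\\
$[2k,2k+1)$ & shaped packet 1 & $-1/2$\\
$[2k+1,2k+2)$ & one high-priority packet & $-1/2$\\
$[2k+2,3k+2)$ & low-priority packet & $(k-1)/2$\\
$[3k+2,4k+2)$ & $k$ high-priority packets & $(k-1)/2$\\
$[4k+2,4k+3)$ & shaped packet 2 & \\ \hline
\end{tabular}
\end{table}

Thus $D(2)=3k+3$. On the other hand, $R=1/4$, $T_0=2k+2$ and $E_0=2k-1$, and each of the three assertions gives $D(2)\le 2k+7$. Taking $k\ge5$ proves the following.

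\begin{proposition}\label{pr-false}
If $(\sigma_u,\rho_u)$ constrains only the higher-priority arrivals, the service bounds and the delay bound in Theorem~6 of \cite{J24} can all fail.
\end{proposition}

The proof in \cite{J24} bounds the frozen time by higher-priority traffic that arrives during the interval under analysis. Traffic already backlogged at the start of that interval also freezes the credit, as happens here at time $k$.

\section{Delay Bound Analysis}\label{sec-5}

\begin{theorem}\label{th-delay}
If the input of a $g^x$-server has arrival curve $\alpha$, then for every $n\ge1$,
\begin{equation}\label{eq-delay}
D(n)\le\sup_{t>0}\{g(\alpha(t)-l(n))+x(l(n))-t\}.
\end{equation}
If also $x(w)\le g(v+w)-g(v)$ for all $v,w\ge0$, then $D(n)\le V(\alpha^{\downarrow},g)$.
\end{theorem}

\begin{proof}
Note that $\alpha(t)\ge l(n)$ for $t>0$. Let $m$ attain the maximum in (\ref{eq-gx}). For $t>a(n)-a(m)$, packets $m,\dots,n$ all arrive in $[a(m),a(m)+t)$, so $L(m,n)\le\alpha(t)-l(n)$. Hence $d(n)-a(m)-t$ is at most the supremum in (\ref{eq-delay}), and we let $t\downarrow a(n)-a(m)$. Under the extra condition, each term of the supremum is at most $g(\alpha(t))-t$. This is at most $V(\alpha^{\downarrow},g)$, because $\alpha^{\downarrow}(\alpha(t))\le t$.
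\end{proof}

The last assertion is Theorem~2 of \cite{J24}. The proof there likewise uses each hypothesis once, and we claim no new idea in this step. Per-packet bounds like (\ref{eq-delay}) are also known for service curves; see \cite{M19b}, and \cite{J26a} as quoted in \cite[Proposition~3]{J26b}. The advantage of (\ref{eq-delay}) is that it needs neither a condition on $x$ nor a pseudo-inverse, so the token-bucket case follows by substitution.

\begin{corollary}\label{cor-tb}
If a $g^x$-server has $g(v)=v/R+T$ with $R>0$, and its input is $(\sigma,\rho)$-constrained with $\rho\le R$, then
$$D(n)\le\frac{\sigma-l(n)}{R}+T+x(l(n)).$$
\end{corollary}

\section{Service and Delay Bounds for SP and CBS}\label{sec-6}

\subsection{One Inequality for Both Algorithms}

Suppose queues $1,\dots,j$ are unshaped. Regard them as one queue, and give it a credit that follows R2 and R3 with idle slope $c$. All slopes in R3 are then nonnegative, so this credit is never negative and the merged queue obeys R1 as a shaped queue. It need not be FIFO, but the next lemma does not use the order of service within a queue.

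\begin{lemma}\label{lm}
Let $Q$ be a shaped queue or such a merged queue, with idle slope $J$ and credit $z$. Let $\lambda$ bound the packet lengths below $Q$. Let $W(s,t)$ and $H(s,t)$ be the numbers of bits transmitted in $[s,t)$ by $Q$ and by the queues above $Q$, respectively. Then for every $t\ge0$:

(i) $z(t)\le J\lambda/c$;

(ii) there is $s\le t$ such that every packet that arrived at $Q$ before $s$ has departed by $s$, and
\begin{equation}\label{eq-key}
c(t-s)\le H(s,t)+\frac{c}{J}\,W(s,t)+\lambda.
\end{equation}
\end{lemma}

\begin{proof}
(i) Suppose $z(t)>0$, and let $u$ be the last zero of $z$ before $t$. On $(u,t]$ the credit is positive, so $Q$ holds a packet by R2. By R1, the link then neither idles nor starts a lower-priority packet. So $z$ can rise on $(u,t]$ only during a lower-priority transmission begun by time $u$, which lasts at most $\lambda/c$.

(ii) Call $s$ a \emph{rest time} if $z(s)=0$ and every packet that arrived at $Q$ before $s$ has departed by $s$. Time $0$ is one. Let $s$ be the last rest time in $[0,t]$.\footnote{These last times exist. The zero set of $z$ is closed, since $z$ is right-continuous and jumps only to $0$. The second condition fails exactly on the open intervals between the arrival and the departure of a packet of $Q$.} Rule R2 acts only at rest times, so R3 governs all of $(s,t]$, and
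$$z(t)=J\Big(t-s-\frac{H(s,t)}{c}\Big)-W(s,t).$$
Apply (i) and multiply by $c/J$.
\end{proof}

\subsection{The Service Bound}

\begin{theorem}\label{th-service}
In the model of Sections~\ref{sec-2} and~\ref{sec-3}, queue $i$ is a $g^x$-server with $g(v)=v/R+T$ and $x(v)=v/c$, where
$$R=I\,\frac{c-\rho_u}{c},\qquad T=\frac{\sigma_u+\llow+\delta}{c-\rho_u},$$
and $\delta$ may be chosen as follows:

(a) $\delta=0$ if queue $i$ is unshaped;

(b) $\delta=0$ if it is shaped and $U(s,t)\le\sigma_u+\rho_u(t-s)$ for all $s\le t$, in particular if it has the highest priority;

(c) $\delta=\rho_u\bar l/c$ if it is shaped, where $\bar l=\max\{l^{\max},\llow\}$.
\end{theorem}

\begin{proof}
Fix $n$ and let $t=e(n)$. Take $s$ from Lemma~\ref{lm}, applied to the merged queues $1,\dots,i$ in case (a), and to queue $i$ in the other cases. Let $m\ge1$ be the first packet of queue $i$ with $a(m)\ge s$. Packet $n$ has not departed by $s$, so $m$ exists and $m\le n$. In $[s,t)$, queue $i$ transmits exactly the packets $m,\dots,n-1$. In every case, (\ref{eq-key}) therefore reads
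\begin{equation}\label{eq-a}
c(t-s)\le U(s,t)+\frac{c}{I}\,L(m,n)+\llow.
\end{equation}
(In case (a), $H=0$, $W=U+L(m,n)$ and $J=I=c$.) We claim that
\begin{equation}\label{eq-b}
U(s,t)\le\sigma_u+\delta+\rho_u(t-s).
\end{equation}
In case (a), this holds because the bits counted in $U(s,t)$ arrived in $[s,t)$. In case (b), it is assumed. In case (c), we may suppose $i>1$ and apply Lemma~\ref{lm} at time $s$ to the merged queues $1,\dots,i-1$. This gives $r\le s$ with
$$U(r,t)\le\sigma_u+\rho_u(t-r),\qquad c(s-r)\le U(r,s)+\bar l.$$
As $\rho_u<c$, the second inequality yields $U(r,s)\ge\rho_u(s-r)-\delta$. Subtracting this from the first gives (\ref{eq-b}).

Together, (\ref{eq-a}) and (\ref{eq-b}) give $t-s\le L(m,n)/R+T$. Since $s\le a(m)$ and $d(n)=t+l(n)/c$, (\ref{eq-gx}) follows.
\end{proof}

\begin{corollary}\label{cor-all}
In each case of Theorem~\ref{th-service}, put $E=T-(1/R-1/c)\,l^{\min}$.

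(i) Queue $i$ is also a $g^x$-server with $x(v)=v/R$ and $g(v)=v/R+E$, and hence with $g(v)=(v/R+E)^+$.

(ii) If its input is $(\sigma,\rho)$-constrained with $\rho\le R$, then $D(n)\le\sigma/R+E$ for all $n\ge1$.
\end{corollary}

\begin{proof}
Since $R\le c$, we have $T+l(n)/c\le E+l(n)/R$. Use this in Theorem~\ref{th-service} for (i), and in Corollary~\ref{cor-tb} for (ii).
\end{proof}

\subsection{Standalone and Combined Settings}

Table~\ref{tb-cases} specializes the parameters. Its first three rows, with Corollary~\ref{cor-all}, give the service and delay bounds in Theorems~3--5 of \cite{J24}.\footnote{The delay bound in Theorem~5(ii) of \cite{J24} is printed with $l^{M_1}$ in place of $l^{M_l}$, our $\llow$. We read this as a misprint, since the bound is derived there from a constant $E_2$ that contains $l^{M_l}$.} The fourth row gives the constants of Theorem~6 of \cite{J24}, under the hypothesis in (b). The fifth needs no such hypothesis.

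\begin{table}[htb]
\caption{Special cases of Theorem~\ref{th-service}}\label{tb-cases}
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Case & $R$ & $T$\\ \hline
SP alone & (a) & $c-\rho_u$ & $\frac{\sigma_u+\llow}{c-\rho_u}$\\ \hline
CBS alone & (b) & $I$ & $0$\\ \hline
CBS, highest priority & (b) & $I$ & $\frac{\llow}{c}$\\ \hline
CBS, frozen credit & (b) & $I\frac{c-\rho_u}{c}$ & $\frac{\sigma_u+\llow}{c-\rho_u}$\\ \hline
CBS, frozen credit & (c) & $I\frac{c-\rho_u}{c}$ & $\frac{\sigma_u+\llow+\rho_u\bar l/c}{c-\rho_u}$\\ \hline
\end{tabular}
\end{table}

The term $\delta$ in (c) cannot in general be replaced by $\gamma\delta$ with a constant $\gamma<1$. In the example of Section~\ref{sec-4}, the delay bound would become $(2+\gamma)k+7$, which is less than the actual delay $3k+3$ for large $k$.

Theorem~4 of \cite{J24} also asserts exactness, which we now verify.

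\begin{proposition}\label{pr-exact}
A shaped queue that is alone on the link is an exact $g^x$-server with $g(v)=v/I$ and $x(v)=v/c$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lm}(i) with $\lambda=0$, every packet starts with credit $0$. Packet $k$ leaves a deficit of $(c-I)l(k)/c$, which is repaid at rate at most $I$. Hence $e(k+1)\ge e(k)+l(k)/I$, and so $e(n)\ge a(m)+L(m,n)/I$ for $1\le m\le n$. The term $m=0$ in (\ref{eq-gx}) is at most the term $m=1$. Theorem~\ref{th-service} gives the reverse inequality.
\end{proof}

\subsection{Comparison}

In \cite{J24}, SP is analyzed through a busy period of the link, standalone CBS through a recursion, and each combined setting through a division of time according to the slope of the credit. Each delay bound then requires a $g^x$ representation that meets the condition on $x$, and the pseudo-inverse of the token bucket.

The shortest other route to the CBS delay bounds that we know is that of \cite{M18} and \cite{M19b}. It imports a credit bound from \cite{AB14}. It bounds the higher-priority output by a separate SP service curve and the min-plus output theorem. It then builds a CBS service curve and converts it back to packet times by a pseudo-inverse. That route also covers a second shaped class, which is not treated here.

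In the present proof, the credit bound, the SP analysis and the output bound all come from Lemma~\ref{lm}. The lemma is evaluated at the start of a packet's transmission, so no service curve has to be built or converted, and no outside result is used.

\section{Concluding Remarks}\label{sec-7}

On a link with at most one shaped queue, SP and CBS satisfy the same inequality (\ref{eq-key}), in which each bit of the queue counts with weight equal to the link rate divided by the idle slope. This inequality and Theorem~\ref{th-delay} give short proofs of Theorems~2--5 of \cite{J24}. Theorem~6 of \cite{J24} does not hold as stated. It holds if the token bucket is imposed on the higher-priority transmissions, or if $\rho_u\bar l/c$ is added to the higher-priority burst.

\end{document}
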